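# Lower bounds for query learning of Horn theories beyond entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Propositional Horn theories are exactly learnable in polynomial time with membership and equivalence queries, both from interpretations and from entailment. De Raedt asked in 1997 whether this extends to his two more general settings. For learning from satisfiability, with queries and clausal hypotheses over the alphabet of the target, it is shown that no polynomial-time learner exists unless W[P] reduces to W[2] under randomized fixed-parameter Turing reductions. Polynomially many queries nevertheless suffice, and so does polynomial time if membership queries may use new atoms. For intensional inductive logic programming with Horn hypotheses and a non-Horn background theory, an unconditional lower bound of $2^{\Omega(\sqrt n)}$ is proved, where $n$ is the number of atoms.

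**Keywords:** inductive logic programming, exact learning, Horn theories, parameterized complexity.

## 1 Introduction

The logical settings for concept-learning form a chain of reductions [De Raedt, 1997]. The chain leads from interpretations, through entailment and intensional inductive logic programming, to satisfiability. These reductions translate examples but not queries, so they do not determine what can be learned with queries. Horn-CNF is learnable with membership and equivalence queries in the first two settings [Angluin *et al.*, 1992; Frazier and Pitt, 1993]. Section 4.2 of [De Raedt, 1997] leaves the last two open.

Learning from satisfiability is the delicate case. Testing coverage is NP-hard there, but the learner is never required to test coverage. The teacher is required to, so the learner may try to use the teacher as a SAT solver. A lower bound must exclude every such strategy, although the teacher answers arbitrary satisfiability questions about the target.

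Our main result is such a lower bound, for queries and clausal hypotheses over the alphabet of the target. A polynomial-time learner would reduce weighted circuit satisfiability to weighted CNF satisfiability, by a randomized Turing reduction that multiplies the weight by at most 12. In this sense the W-hierarchy would collapse to its second level. The proof turns a circuit into a Horn theory in which *every model is either an entire accepting computation or contains almost nothing of a computation*. Once the accepting computation is removed, the teacher can be simulated without searching through computations of the circuit.

The table summarizes the results for exact learning with Horn hypotheses. Its first two rows are the earlier results cited above.

| Setting | Polynomially many queries of polynomial size | Polynomial time |
|---|---|---|
| interpretations | yes | yes |
| entailment | yes | yes |
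| intensional, clausal background | no | no |
| satisfiability | yes | no, unless the collapse occurs |
| satisfiability, new atoms in queries | yes | yes |

Section 2 fixes the logical notation. Section 3 defines the query model and proves the upper bounds and the intensional lower bound. Section 4 proves the main result, section 5 discusses related work, and section 6 concludes.

## 2 Logic

All formulae are propositional, over an alphabet of $n$ atoms. An ***interpretation*** is identified with its set of true atoms. A ***clausal theory***, or CNF, is a conjunction of clauses. The ***body*** of a clause is the set of atoms that occur negatively in it. A clause is ***Horn*** if it has at most one positive literal, called its ***head***. For an interpretation $I$, we write $\overline I$ for the conjunction of $n$ unit clauses whose only model is $I$. Logarithms are to base 2.

If some model of a Horn theory $F$ contains a set $A$ of atoms, then there is a least such model. Forward chaining finds it, or reports that there is none, in polynomial time.

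**Property 1** *Given a Horn theory $F$ and a clausal theory $H$, one can in polynomial time either establish $F\models H$ or find a model of $F$ that falsifies $H$.*

**Proof:** If a model of $F$ falsifies a clause, so does the least model of $F$ containing the body of that clause. Test each clause of $H$ in this way. $\square$

## 3 Concept-learning with queries

### 3.1 The model

We use two coverage relations from [De Raedt, 1997].

**Definition 1** *Under $\in_s$ (satisfiability), an example is a clausal theory $e$, and $H$ covers $e$ if $H\wedge e$ is satisfiable. Under $\in_{int,B}$ (intensional inductive logic programming), a clausal background theory $B$ is given, an example is a clause $c$, and $H$ covers $c$ if $B\wedge H\models c$.*

**Definition 2** *Let $T$ be a Horn theory, the target. A membership query asks whether $T$ covers a given example. An equivalence query proposes a hypothesis $H$. The teacher accepts $H$ if $H$ and $T$ cover the same examples, and otherwise returns an example covered by exactly one of them. A learner, possibly randomized, must output an acceptable hypothesis with probability at least $2/3$, for every target and every teacher.*

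The learner knows the alphabet and any background theory. It runs in ***polynomial time*** if its time is always polynomial in $n$, the sizes of $T$ and $B$, and the size of the longest counterexample received so far. Under $\in_s$, a hypothesis is acceptable exactly when it is logically equivalent to $T$, because every $\overline I$ is an example.

Examples and hypotheses use the alphabet of the target unless stated otherwise. This agrees with the reductions of [De Raedt, 1997], which add only skolem constants and hence add nothing in the propositional case.

**Example 1** *Let $T=\{\leftarrow p\wedge q\}$ and let $H$ be empty. Under $\in_s$, the teacher may return $\{p\vee r;\ q\vee r;\ \leftarrow r\}$. To extract from this the interpretation $\{p,q\}$ on which $H$ errs, the learner has to solve a satisfiability problem.*

### 3.2 Upper bounds under satisfiability

The problem in Example 1 is the only obstacle to learning.

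**Property 2** *Horn-CNF is learnable under $\in_s$ in polynomial time, with Horn hypotheses, given a subroutine that finds a model of a satisfiable conjunction $H\wedge e$, where $H$ is Horn and $e$ is a counterexample.*

**Proof:** Run the algorithm of [Angluin *et al.*, 1992], which learns Horn-CNF from interpretations in polynomial time using Horn hypotheses. Answer its membership query $I$ by asking about $\overline I$, and pass its equivalence queries on.

When a counterexample $e$ to $H$ arrives, ask whether $T$ covers $e$. If so, add unit clauses to $e$ one atom at a time, using $n$ membership queries to keep $T\wedge e$ satisfiable. This yields a model of $T\wedge e$, which falsifies $H$. If not, the subroutine yields a model of $H\wedge e$, which falsifies $T$. In both cases we obtain a counterexample under interpretations. $\square$

**Theorem 1** *Under $\in_s$, Horn-CNF is learnable with Horn hypotheses*

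1. *with polynomially many queries of polynomial size;*
2. *in polynomial time, if membership queries may contain $n$ new atoms;*
3. *in time $2^d$ times a polynomial, if each counterexample has at most $d$ non-Horn clauses, all with two literals.*

**Proof:** For 1, implement the subroutine by exhaustive search. For 2, first ask whether $T$ covers the empty theory, and output the empty clause if it does not. Otherwise $T$ covers a theory over new atoms exactly when that theory is satisfiable. Queries about a renamed copy of $H\wedge e$, extended by unit clauses, then implement the subroutine. For 3, try every way of replacing each non-Horn clause by one of its literals. $\square$

### 3.3 A lower bound with background knowledge

Although $\in_{int,B}$ reduces to $\in_s$, even part 1 of Theorem 1 fails for it. There is no contradiction, since the learner of Property 2 asks about theories that are not of the form $B\wedge\neg c$.

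**Theorem 2** *For every $q\ge2$ there is a 7-CNF theory $B$ over $O(q^2)$ atoms with the following property. Suppose a learner identifies every Horn target with at most $5q^2$ clauses under $\in_{int,B}$, using Horn hypotheses with at most $2^q$ clauses. Then it needs at least $2^q/(10q^2)$ queries in the worst case, counting its output as a query.*

**Proof:** Arrange $r=q^2$ atoms $x_1,\dots,x_r$ in $q$ rows of length $q$. Take a circuit with $O(r)$ binary gates that tests whether at most $r/2$ of them are true. Write its gate equations and its acceptance as a 3-CNF. Replace each gate variable by the exclusive or of two auxiliary atoms, obtaining a 6-CNF $\Phi$.

An assignment to the $x_i$ extends to a model of $\Phi$ exactly when at most $r/2$ of them are true. In that case, the extension can make any one prescribed auxiliary atom false.

Add two atoms $s_1,s_2$, and let $B$ consist of

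- $\neg s_1\vee c$ and $\neg s_2\vee c$, for each clause $c$ of $\Phi$;
- $s_1\vee s_2\vee x_i\vee x_j$, for distinct $x_i,x_j$ in the same row.

Call a model of $B$ *sparse* if it satisfies $s_1\vee s_2$, and *dense* otherwise. A sparse model has at most $r/2$ true $x$-atoms. A dense model has at most one false $x$-atom per row.

We claim that a Horn theory $H$ with at most $2^q$ clauses that holds in all sparse models also holds in some dense model. Choose a dense model $Z$ by making one uniformly random $x$-atom false in each row, independently. All other $x$-atoms are true, and all remaining atoms are false.

Consider a clause of $H$ that $Z$ falsifies with positive probability. Its body $A$ consists of $x$-atoms and does not contain its head. Suppose that $|A|\le r/2$. Make exactly the $x$-atoms in $A$ true, make true just one of $s_1,s_2$, different from the head, and extend to a model of $\Phi$ in which the head, if any, is false. This sparse model falsifies $H$, a contradiction. Hence $|A|>r/2$. If $A$ has $a_i$ atoms in row $i$, the inequality of arithmetic and geometric means gives

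$$\Pr[A\subseteq Z]=\prod_{i=1}^q(1-a_i/q)\le(1-|A|/r)^q<2^{-q}.$$

A union bound over the clauses proves the claim.

Now consider the following script for the teacher, which does not depend on the target.

- On a membership query $c$: if some sparse model falsifies $c$, *mark* one such model and answer "not covered". Otherwise answer "covered".
- On a hypothesis $H$: if some sparse model falsifies a clause of $H$, mark one such model and return that clause. Otherwise return $s_1\vee s_2$.

By the claim, $H$ does not cover $s_1\vee s_2$ in the last case. All the answers are therefore correct for any target that is false in every dense model and true in every marked model. The script never accepts a hypothesis.

Let $T$ consist of $5r$ clauses $\leftarrow x_{i_1}\wedge\dots\wedge x_{i_q}$, with all indices independent and uniform. A dense model falsifies each clause with probability at least $(1-1/q)^q\ge1/4$. As $T$ mentions only $x$-atoms, it holds in some dense model with probability at most $2^r(3/4)^{5r}\le2^{-r}$. A fixed sparse model falsifies $T$ with probability at most $5r2^{-q}$.

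Let the teacher follow the script for as long as it is correct for $T$, and let $Q$ bound the number of queries. Once the learner's coins are fixed, the script marks at most $Q$ models, independently of $T$. The learner's success probability, averaged over $T$, is thus at most $2^{-r}+5rQ2^{-q}$. It must be at least $2/3$, and $r\ge4$, so $Q\ge2^q/(10r)$. $\square$

## 4 The complexity of learning from satisfiability

### 4.1 The assumption

By Theorem 1, a lower bound under $\in_s$ has to be computational. By Property 2, it would imply P $\ne$ NP, so we need an assumption.

The problem WCS asks whether a given Boolean circuit accepts an assignment with at most $k$ true inputs. The number $k$ is called the ***weight***. WCNF is the same problem for CNF formulae. With parameter $k$, these problems are complete for W[P] and W[2] respectively, where $\mathrm{W}[2]\subseteq\mathrm{W}[3]\subseteq\dots\subseteq\mathrm{W[P]}$ (see [Flum and Grohe, 2006]).

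**Definition 3** *W[P] collapses to W[2] if, for some computable $f$, a bounded-error randomized algorithm solves WCS in time $f(k)$ times a polynomial, using an oracle for WCNF at weights at most $f(k)$.*

Because randomized Turing reductions are allowed, denying this collapse is formally stronger than assuming $\mathrm{W}[2]\ne\mathrm{W[P]}$. Theorem 4 will show that the assumption is also necessary for a parameterized form of the lower bound. The main result is:

**Theorem 3** *Suppose Horn-CNF is learnable under $\in_s$ in polynomial time, with examples and arbitrary clausal hypotheses over the alphabet of the target. Then WCS has a randomized polynomial-time algorithm with one-sided error that uses an oracle for WCNF at weights at most $12k$. In particular, W[P] collapses to W[2].*

### 4.2 A Horn theory without large partial computations

The usual Horn encoding of a circuit has many models that describe large parts of computations. Membership queries could search through these, and we would be unable to answer them. We therefore make each gate atom carry a few bits of an encoded input. A few gate atoms will then determine the entire input, and with it the entire computation.

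Let $m\ge1$, $M=4m$ and $\delta=2^{-16}$. The elements of $\{1,\dots,M\}$ are called ***positions***. We need two standard random objects, a sparse erasure code and a disperser.

**Property 3** *In randomized polynomial time one can produce at most $2m$ sets of at most 16 positions, called checks, such that the following holds with probability at least $3/4$: every nonempty set of at most $\delta M$ positions meets some check in exactly one position.*

**Proof:** Each position makes four independent uniform picks among $m$ bins, and joins the bins it picks. Fix a set $U$ of $u$ positions, with $1\le u\le\delta M=2^{-14}m$. If no bin meets $U$ in exactly one position, then at least $2u$ of the $4u$ picks made by $U$ repeat an earlier one of these picks. This has probability at most

$$2^{4u}(4u/m)^{2u}=(16u/m)^{2u}.$$

There are at most $(4\mathrm em/u)^u$ such sets $U$. The total failure probability is therefore at most

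$$\sum_{1\le u\le\delta M}(1024\,\mathrm e\,u/m)^u\le\sum_{u\ge1}(\mathrm e/16)^u<1/4.$$

Cut each bin into as few pieces of size at most 16 as possible, and take the pieces as checks. The bins have total size at most $16m$, so there are at most $2m$ pieces. If a bin meets $U$ in exactly one position, so does one of its pieces. $\square$

A ***codeword*** is a word $y\in\{0,1\}^M$ with even parity on every check. The codewords form a linear space of dimension at least $2m$.

Let $C$ be a circuit with $M$ inputs that accepts only codewords. Let it have $N$ gates, counting the inputs as gates, and let every other gate apply a binary Boolean operation to earlier gates. Put

$$\ell=\lceil\log N\rceil,\qquad K=\lceil M/\ell\rceil.$$

Note that $K\le M\le N$. For each gate $g$, form a set $S_g$ by drawing $3\ell/\delta$ positions independently and uniformly.

**Property 4** *With probability at least $15/16$, the sets $S_g$ of any $K$ distinct gates together omit at most $\delta M$ positions.*

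**Proof:** Take a union bound over the $K$ gates and the omitted set. Since $4\le M\le\ell K$, the failure probability is at most

$$N^K\,2^M\,(1-\delta)^{3\ell K/\delta}\le2^{\ell K+\ell K-3\ell K}\le1/16.\qquad\square$$

We now define a Horn theory $F$. It has a ***position atom*** $[j,b]$ for each position $j$ and bit $b$. It has a ***gate atom*** $[g,b,\tau]$ for each gate $g$, bit $b$ and map $\tau:S_g\to\{0,1\}$. For a map $\tau$ from positions to bits, $[\tau]$ abbreviates the conjunction of the atoms $[j,\tau(j)]$ over the domain of $\tau$.

The clauses of $F$ are all instances of the following.

1. $\leftarrow a\wedge a'$, for distinct atoms $a,a'$ of the same position or of the same gate.
2. $[j,\tau(j)]\leftarrow[g,b,\tau]$, for $j\in S_g$.
3. $[j,b]\leftarrow[\sigma]$, where $V$ is a check containing $j$, $\sigma$ assigns bits to $V\setminus\{j\}$, and $b$ is the parity of those bits.
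4. $[g,b,\tau]\leftarrow[j,b]\wedge[\tau]$, if $g$ is the input gate for position $j$.
5. $[g,b_1\circ b_2,\tau]\leftarrow[g_1,b_1,\tau_1]\wedge[g_2,b_2,\tau_2]\wedge[\tau]$, if $g$ computes $g_1\circ g_2$.
6. $\leftarrow[g,0,\tau]$, if $g$ is the output gate.

Since $|S_g|=O(\log N)$, the theory $F$ can be written down in time polynomial in $N$.

For $y\in\{0,1\}^M$, let $I_y$ consist of all atoms $[j,y_j]$ and $[g,g(y),y|_{S_g}]$, where $g(y)$ is the value of gate $g$ on input $y$. Call a model of $F$ ***full*** if it contains an atom of every position, and ***light*** otherwise.

**Property 5** *Assume the conclusions of Properties 3 and 4. The full models of $F$ are exactly the $I_y$ with $C(y)=1$. A model of $F$ is light if and only if it contains fewer than $K$ gate atoms.*

**Proof:** Let $C(y)=1$. Then $I_y$ satisfies clauses 1, 2, 4 and 5 by its definition, clauses 3 because $y$ is a codeword, and clauses 6 because $C$ accepts $y$.

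Conversely, by clauses 1 the position atoms of a full model spell out a word $y$. By induction over the gates, clauses 4 and 5 force all gate atoms of $I_y$ into the model. Clauses 1 exclude all other atoms, and clauses 6 give $C(y)=1$. In particular, a full model has $N\ge K$ gate atoms.

Now let $I$ be light, and let $U\ne\emptyset$ be the set of positions with no atom in $I$. If a check met $U$ in a single position $j$, clauses 3 would force an atom of $j$ into $I$. Hence $|U|>\delta M$ by Property 3. By clauses 2, every gate $g$ with an atom in $I$ has $S_g\cap U=\emptyset$. Property 4 shows that there are fewer than $K$ such gates, and by clauses 1 each contributes only one atom. $\square$

**Property 6** *Under the same assumptions, one can decide whether a clausal theory $e$ holds in some light model of $F$ in polynomial time, with one WCNF query of weight at most $3K$.*

**Proof:** Divide the $2M$ position atoms into $t\le2K$ blocks of at most $\ell$ atoms. For each block, introduce a selector atom for each of its at most $2^\ell\le2N$ truth assignments. In $F\wedge e$, replace every literal on a position atom by the disjunction of the selectors of its block that make it true. Add clauses saying that exactly one selector per block is true.

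The result is a CNF of polynomial size whose models correspond one-to-one to those of $F\wedge e$. A model with $i$ gate atoms corresponds to one with $t+i$ true atoms. By Property 5, it suffices to ask for weight $t+K-1$. $\square$

### 4.3 Simulating the teacher

**Proof of Theorem 3:** Let an instance of WCS have $v$ inputs and weight $k$, where we may assume $1\le k\le v$. Put $m=k\lceil\log(v+1)\rceil$. An $m$-bit string can list up to $k$ inputs, so the instance is equivalent to the satisfiability of a polynomial-size circuit $C_1$ with $m$ inputs.

We apply the isolation lemma of [Valiant and Vazirani, 1986]. By conjoining random parity constraints, it produces a circuit $C_2$ on the same inputs that accepts a subset of the strings accepted by $C_1$. If $C_1$ is satisfiable, then $C_2$ accepts exactly one string with probability $\Omega(1/m)$.

Draw the checks of Property 3. By Gaussian elimination, find a linear injection $E$ from $\{0,1\}^m$ into the codewords, together with a left inverse. Build a polynomial-size circuit $C$ that accepts exactly the words $E(x)$ with $C_2(x)=1$, and pad it so that $N\ge v+1$. Then

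$$M\le4k\ell\qquad\text{and}\qquad K\le4k.$$

Draw the sets $S_g$ and construct $F$.

Call the construction *good* if the conclusions of Properties 3 and 4 hold and $C$ accepts exactly one word $y^*$. For a yes-instance, this has probability $\Omega(1/m)$. In the good case, consider the target and the example

$$T=F\wedge\bigl(\leftarrow[1,y^*_1]\wedge\dots\wedge[M,y^*_M]\bigr),\qquad e_0=\bigwedge_{j=1}^M\bigl([j,0]\vee[j,1]\bigr).$$

By Property 5, the models of $T$ are exactly the light models of $F$. The only other model of $F$ is $I_{y^*}$. Thus $T$ does not cover $e_0$.

We do not know $y^*$, but we know the size of $T$, and we can answer the learner's queries as follows.

A membership query is answered by Property 6, at weight at most $3K\le12k$.

For an equivalence query $H$, apply Property 1 to $F$ and $H$. There are three cases.

- If $F\models H$, return $e_0$. This is a counterexample, because $I_{y^*}$ is a model of $H\wedge e_0$.
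- If a light model $J$ of $F$ falsifying $H$ is found, return $\overline J$. It is covered by $T$ and not by $H$.
- If a full model is found, it is $I_{y^*}$. Read off $y^*$ and stop.

Apply Property 1 to the learner's final output as well. If that output is equivalent to $T$, then $I_{y^*}$ is the unique model of $F$ that falsifies it, so we again obtain $y^*$.

Until the simulation stops, its answers are those of a correct teacher for $T$, and its counterexamples have $O(n)$ literals. We cut the simulation off at the learner's polynomial time bound for these sizes. Every run in which the learner would succeed reveals $y^*$ within that bound. In the good case, we therefore find $y^*$ with probability at least $2/3$.

Whether or not the construction is good, accept only after finding a word $y$ and verifying that $C(y)=1$. A no-instance is never accepted. With $O(m)$ independent repetitions, a yes-instance is accepted with probability at least $2/3$. $\square$

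The simulation could hand $F$ to the learner, and it uses only two kinds of counterexample. Hence:

**Corollary 1** *Theorem 3 remains true if the learner is told all but one clause of the target, and every counterexample is either a complete interpretation or one fixed conjunction of disjoint positive two-literal clauses.*

Part 3 of Theorem 1 handles $k\log n$ non-Horn two-literal clauses with an overhead of $n^k$. The same proof determines when a WCNF oracle can remove $k$ from the exponent.

**Theorem 4** *The following are equivalent.*

1. *W[P] collapses to W[2].*
2. *For some computable $f$, Horn-CNF is learnable under $\in_s$ in time $f(k)$ times a polynomial, with an oracle for WCNF at weights at most $f(k)$. Here the learner is given $k$ and is promised that each counterexample has at most $k\log n$ non-Horn clauses, all with two literals.*

**Proof:** Assume 2. In the proof of Theorem 3 we have $n\ge2N\ge2^\ell$, so $e_0$ has $M\le4k\log n$ clauses. Run that simulation with the learner's parameter set to $4k$, passing the learner's WCNF queries to our own oracle. This gives 1.

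Assume 1. We implement the subroutine of Property 2. A choice of one literal from each non-Horn clause of $e$ is described by at most $k\log n$ bits. A polynomial-size circuit tests whether such a choice turns $H\wedge e$ into a satisfiable Horn theory. Split the bits into at most $k$ blocks of at most $\lceil\log n\rceil$ bits, and represent each block by selectors as in Property 6. This gives a WCS instance of weight $k$.

Fixing the choices one at a time, we find a satisfiable choice and then a model. Repeat the algorithm of Definition 3 often enough that the $i$-th WCS decision errs with probability at most $1/(10i^2)$. The total error is then below $1/3$. $\square$

## 5 Related work

The settings and the question come from [De Raedt, 1997], who builds on the coverage relation of [Wrobel and Džeroski, 1995]. Among later developments, [Khardon, 1999] extends query learning to function-free first order Horn expressions, including models with Horn background knowledge. Reductions between query learning from interpretations and from entailment are studied by [Hermo and Ozaki, 2020]. The chain of settings is extended by [Bouthinon *et al.*, 2006]. We know of no earlier superpolynomial lower bound for exact learning of Horn-CNF with both kinds of query under $\in_s$ or $\in_{int,B}$.

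Other negative results about Horn theories change the target. Learning the Horn envelope of an arbitrary theory is as hard as learning CNF [Blum *et al.*, 2023]. Horn theories with existentially quantified atoms are hard to predict under cryptographic assumptions (see [ten Cate, 2026]). Our targets are ordinary Horn theories, and all their atoms are visible.

Several of our tools are borrowed. Hardness proofs that simulate a teacher appear in [Aizenstein *et al.*, 1998]. The trade between strong queries and NP oracles, which underlies part 2 of Theorem 1, is studied by [Bshouty *et al.*, 1996]. The random targets in Theorem 2 follow the approximate fingerprint method of [Angluin, 1990], which concerns equivalence queries alone. Our background theory serves to neutralize membership queries too.

Parameterized complexity was brought to exact learning by [Downey *et al.*, 1993]. The connection of forward chaining with W[P], and the translation between weight $k$ and $k\log n$ bits, appear in [Abrahamson *et al.*, 1995]. Properties 3 and 4 are standard arguments for expander codes [Sipser and Spielman, 1996] and dispersers [Sipser, 1988], and their combination resembles Raptor codes [Shokrollahi, 2006]. The new step is to use them to limit the models of a Horn theory (Property 5), and thereby the computational help that a teacher can give.

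## 6 Conclusions

For exact learning, the positive results for Horn-CNF do not extend to the two upper settings of De Raedt's chain, in the following sense. With a clausal background theory and Horn hypotheses, they fail unconditionally. Under satisfiability over the alphabet of the target, they fail even with arbitrary clausal hypotheses, unless W[P] collapses to W[2] in the sense of Definition 3. That failure is purely computational, and it disappears when the learner may ask about new atoms.

Three questions remain. First, our lower bounds use adversarial counterexamples, so they do not settle PAC-learning with membership queries and Horn hypotheses. Second, it is open whether the conclusion of Theorem 3 can be strengthened to a deterministic or a many-one reduction. Third, $n$ new atoms in membership queries suffice, while $O(\log n)$ can be eliminated by trying all their values. We do not know where between these bounds learning becomes possible.
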